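\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}

\title{Sharp Damping Rates for the Modes of the Wave Equation\\ via Finitely Many Boundary Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the undamped wave equation in dimension $d\ge2$, driven by finitely many Dirichlet or Neumann actuators that satisfy the usual rank condition. We ask how fast a finite combination of modes can be damped. For $d=2$ and a regular function $\omega$ of at most linear growth, every such state can be damped like $e^{-\omega(t)}$ if and only if $\int_1^\infty\omega(t)t^{-2}dt<\infty$. The same condition decides whether a time weighted Linear Quadratic Regulator has finite cost on these states, and whether a time varying feedback of arbitrarily small gain achieves the rate on them. For $d\ge3$ we express the critical exponent of the decay $e^{-t^\gamma}$ in terms of the frequencies. It is at least $1/(d-1)$, with equality for almost every box. Under a bounded time invariant feedback, some mode fails to decay faster than every power of $t$.
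\end{abstract}

\section{Introduction}

The wave equation can be brought to rest in finite time when the control is an arbitrary function on a large enough part of the boundary \cite{BLR}. The Riccati theory of such problems is developed in \cite{LT}. With finitely many actuators and two or more space dimensions the situation is different. Exact controllability is lost \cite{Tr}, and even a single mode cannot in general be brought to rest in finite time \cite{AI}. Compact feedback cannot give uniform exponential decay \cite{Ru}, \cite{Gi}.

Krener \cite{Kr} studied the Linear Quadratic Regulator (LQR) for a string with one Dirichlet or Neumann actuator. He sought to regulate each spatial frequency separately, and he asked how many modes of the undamped equation can be stabilized and at what speed. With one input, however, the quadratic term of the Riccati equation has rank one, and his frequency by frequency solution matches only its diagonal coefficients. The control that damps one mode also drives the others. This is the spillover problem \cite{Ba}, and it is much more severe in higher dimensions, where the frequencies become ever denser.

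Reid and Russell \cite{RR} studied control over an infinite time interval for linear water waves, whose frequencies are as dense as those of a membrane. Su, Tucsnak and Weiss \cite{STW} obtained polynomial decay for that system, using the theory of collocated feedback in \cite{CP}. For the LQR, polynomial estimates were proved by Han and Zuazua \cite{HZ} under weak observability inequalities, and by Zuyev and Tr\'elat \cite{ZT} under a uniform frequency gap. These estimates hold uniformly on classes of smooth states, but they concern particular control laws. They do not determine the best that any control can do for a given mode.

In this paper we answer that question for initial states that are finite combinations of modes, under the necessary rank condition on the actuators. For a membrane and a regular rate $\omega$, the decay $e^{-\omega(t)}$ is possible exactly when $\int_1^\infty\omega(t)t^{-2}dt$ converges. This does not depend on the shape of the membrane or on the number of actuators. Thus $\exp(-t/\log^2t)$ can be achieved, while $\exp(-t/\log t)$ and exponential decay cannot. For $d\ge3$ we find the critical stretched exponential exponent for every smooth domain or box. We realize these rates by a small time varying feedback which, after a change of coordinates close to the identity, decouples the spatial frequencies exactly. No bounded time invariant feedback can achieve them. The constants in our decay estimates depend on the initial state.

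The tools are classical. We use the moment method \cite{AI} and the logarithmic integral \cite{Ko}. The connection between boundary zeros, smoothness and this integral goes back to Carleson \cite{Ca} and, for Gevrey classes, to Hru\v s\v cev \cite{Hr}. Placing zeros of the control spectrum at the natural frequencies is the idea of input shaping \cite{SS}.

\section{Dirichlet and Neumann Boundary Control via Finitely Many Actuators}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary or a rectangular box. Let $g\in L^2(\partial\Omega;\R^m)$ describe $m$ actuators. The model is
\[
\frac{\partial^2w}{\partial t^2}=\Delta w\ \text{ in }\Omega,\qquad
w=g\cdot u(t)\quad\text{or}\quad\frac{\partial w}{\partial\nu}=g\cdot u(t)\ \text{ on }\partial\Omega,
\]
where the control $u:[0,\infty)\to\R^m$ is locally integrable. Let $\phi_n$ be a real orthonormal basis of eigenfunctions of $-\Delta$ under the homogeneous boundary condition, with eigenvalues $\lambda_n^2$, $\lambda_n\ge0$. A trajectory $w=\sum w_n\phi_n$ is a solution of
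\begin{equation}\label{modal}
\ddot w_n+\lambda_n^2w_n=b_n\cdot u.
\end{equation}
Here $b_n=-\int_{\partial\Omega}g\,\partial_\nu\phi_n$ for Dirichlet activation and $b_n=\int_{\partial\Omega}g\,\phi_n$ for Neumann activation.

Put $\mu_n=(1+\lambda_n^2)^{1/2}$. We measure the state $z=(w,\dot w)$ in the Hilbert space $X$ with norm
\[
\|z\|^2=\sum_n\mu_n^{2\theta}\left(w_n^2+\mu_n^{-2}\dot w_n^2\right).
\]
For Dirichlet activation $\theta=0$ and $X=L^2\times H^{-1}$. For Neumann activation $\theta=1$ and $X=H^1\times L^2$. Weyl's law, elliptic regularity and the trace theorem give
\begin{equation}\label{H}
\#\{n:\lambda_n\le\lambda\}\sim c_\Omega\lambda^d,\quad c_\Omega>0,\qquad
\sum_n\mu_n^{2\theta-4}|b_n|^2<\infty.
\end{equation}
Except when we discuss boxes, we use nothing but (\ref{modal}) and (\ref{H}). In particular the results for $d=2$ apply to the water wave model of \cite{STW}, where $\lambda_n^2=n\tanh n$.

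Let $\Lambda$ be the set of distinct frequencies. The \emph{rank condition} is that, for each $\lambda\in\Lambda$, the vectors $b_n$ with $\lambda_n=\lambda$ are linearly independent. For $m=1$ it says that the frequencies are simple and that no $b_n$ vanishes. In general it bounds the multiplicities by $m$, so that $\Lambda\cap[L,2L]$ has between $cL^d$ and $CL^d$ points for large $L$. A state is \emph{modal} if only finitely many of its coordinates are nonzero.

A \emph{rate} is a function $\omega:(0,\infty)\to(0,\infty)$ such that, for some $0<\varepsilon\le1$,
\begin{equation}\label{rate}
\omega(t)/t\ \text{ is nonincreasing},\qquad \omega(t)/t^\varepsilon\ \text{ is nondecreasing}.
\end{equation}
A rate increases from $0$ to $\infty$. It is subadditive and locally Lipschitz, with $0\le\dot\omega(t)\le\omega(t)/t$ almost everywhere. For $0<\gamma\le1$ and $a\ge0$ there is a rate equal to $t^\gamma(\log t)^{-a}$ for large $t$.

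To prescribe the speed of regulation we use the criterion
\begin{equation}\label{crit}
\int_0^\infty e^{2\omega(t)}\left(\|z(t)\|^2+|u(t)|^2\right)dt.
\end{equation}
For linear $\omega$ this is the regulator with a prescribed degree of stability \cite{AM}. The pairs $(z,u)$ of finite cost with a given initial state form a closed affine subspace of a Hilbert space. If there is one such pair, there is therefore a unique minimizer.

We consider three properties of a rate.
\begin{itemize}
\item[(P1)] From every modal state some control gives $\|z(t)\|=O(e^{-\omega(t)})$.
\item[(P2)] From every modal state the criterion (\ref{crit}) has a finite minimum.
\item[(P3)] For every $\eta>0$ there is a continuous family of linear maps $K(t):X\to\R^m$ with $\|K(t)\|\le\eta$ that has the following property. Under the feedback $u=K(t)z$ every initial state in $X$ has a unique continuous trajectory in $X$, this trajectory tends to zero, and it is $O(e^{-\omega(t)})$ if the initial state is modal.
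\end{itemize}

\begin{theorem}\label{T1}
Let $d=2$ and let $\omega$ be a rate. If the rank condition holds and
\[
\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty,
\]
then (P1), (P2) and (P3) hold. Otherwise all three fail. If $m=1$, the rank condition holds and the integral diverges, then no nonzero modal state has a trajectory that is $O(e^{-\omega(t)})$ or has finite cost.
\end{theorem}

In higher dimensions the clustering of the frequencies matters. By a dyadic interval we mean $I=[k2^{-l},(k+1)2^{-l})$ with integers $k,l\ge0$. Its length is $|I|$ and its midpoint is $x_I$. Given $0<\gamma<1$, put $\beta=\gamma/(1-\gamma)$ and call $I$ \emph{crowded} if it contains at least $|I|^{-\beta}$ points of $\Lambda$. Define
\[
\Sigma(\gamma)=\sum_{I\ \rm crowded}\frac{|I|^{1-\beta}}{1+x_I^2},\qquad
\gamma^*=\sup\{\gamma\in(0,1):\Sigma(\gamma)<\infty\}.
\]

\begin{theorem}\label{T2}
Let $d\ge3$ and assume the rank condition.
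\begin{itemize}
\item[(a)] Properties (P1)--(P3) hold for every rate such that
\begin{equation}\label{int}
\int_1^\infty\omega(t)\,t^{-d/(d-1)}\,dt<\infty.
\end{equation}
\item[(b)] For $\omega(t)=t^\gamma$ all three hold if $0<\gamma<\gamma^*$, and all three fail if $\gamma^*<\gamma\le1$. Moreover
\[
\frac1{d-1}\le\gamma^*\le\frac d{2d-2}.
\]
\item[(c)] Fix a rate for which (\ref{int}) fails. For almost every choice of the side lengths of a box, all three properties fail for every finite set of actuators. In particular $\gamma^*=1/(d-1)$ for almost every box.
\end{itemize}
\end{theorem}

The time dependence of the gain in (P3) cannot be removed.

\begin{theorem}\label{T3}
Let $d\ge2$ and let $K:X\to\R^m$ be bounded and linear. Then there is a modal state from which no continuous trajectory with $u=Kz$ decays faster than every power of $t$.
\end{theorem}

For $d=2$, (\ref{int}) is the condition of Theorem \ref{T1}. For every $d\ge2$ the substitution $t=x^{d-1}$ shows that it is equivalent to
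\begin{equation}\label{sum}
\sum_{j\ge0}2^{-j}\,\omega\big(2^{j(d-1)}\big)<\infty.
\end{equation}
It also implies $\omega(t)=o(t)$. Below, $\hat v$ is the Laplace transform of $v$, and $c,C$ are positive constants that may change from line to line.

\section{Limits on the Damping via the Logarithmic Integral}

In this section we prove the negative parts of Theorems \ref{T1} and \ref{T2}. Each of (P1)--(P3) gives, from every modal state, a trajectory with $\int_0^\infty e^{\omega/2}\|z\|\,dt<\infty$. For (P2) this follows from the Cauchy--Schwarz inequality. Throughout this section we rename the rate $\omega/2$ as $\omega$.

The first step reduces any number of actuators to one scalar function.

\begin{lemma}\label{L1}
Suppose that for each $j$ there is a trajectory from $(0,\phi_j)$ with $\int_0^\infty e^\omega\|z\|\,dt<\infty$. Then the rank condition holds. Moreover there is a scalar function $v\ne0$ with $\int_0^\infty e^\omega|v|\,dt\le1$ such that $\hat v(i\lambda)=0$ for all but finitely many $\lambda\in\Lambda$.
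\end{lemma}

\begin{proof}
Fix $j$ and replace the control $u$ by its projection on the span of the $b_n$. By (\ref{modal}), $u$ is then a linear combination, with constant vector coefficients, of finitely many of the functions $\ddot w_n+\lambda_n^2w_n$.

Let $\chi(t)=e^{-t}$ on $[0,1]$ and $\chi=0$ elsewhere. Its transform $(1-e^{-s-1})/(s+1)$ has no zeros in $\mathrm{Re}\,s\ge0$. Put $v_j=\chi*u$. The derivative of $\chi$ is a finite measure on $[0,1]$, so an integration by parts and subadditivity give $\int e^\omega|v_j|\,dt<\infty$. Convolving (\ref{modal}) with $\chi$ gives, for $\mathrm{Re}\,s\ge0$,
\begin{equation}\label{lap}
b_n\cdot\hat v_j(s)=\hat\chi(s)\left((s^2+\lambda_n^2)\hat w_n(s)-sw_n(0)-\dot w_n(0)\right).
\end{equation}
Hence
\begin{equation}\label{bi}
b_n\cdot\hat v_j(i\lambda_n)=-\hat\chi(i\lambda_n)\,\delta_{nj}.
\end{equation}
Taking $n$ and $j$ with the same frequency proves the rank condition.

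Choose indices $j_1,\dots,j_q$, with $q$ maximal, such that the matrix
\[
V(s)=[\,\hat v_{j_1}(s)\ \cdots\ \hat v_{j_q}(s)\,]
\]
has a $q\times q$ minor that is not identically zero. Then $1\le q\le m$. Let $n$ be any other index. By maximality, $[V\ \hat v_n]$ has rank at most $q$ at every point. If $V(i\lambda_n)$ had rank $q$, then $\hat v_n(i\lambda_n)$ would be a combination of its columns. By (\ref{bi}) these columns are annihilated by $b_n$ and $\hat v_n(i\lambda_n)$ is not. So every $q\times q$ minor of $V$ vanishes at $i\lambda_n$.

A nonzero minor is the transform of a finite sum $v$ of convolutions of components of the $v_j$. Subadditivity gives $\int e^\omega|v|\,dt<\infty$, and we normalize $v$.
\end{proof}

If $m=1$ and the rank condition holds, one such trajectory from any nonzero modal state gives the same conclusion. Indeed, by (\ref{lap}) the transform of $v=\chi*u$ vanishes at $i\lambda_n$ for every mode that is initially at rest. Also $v\ne0$, since otherwise some $\hat w_n$ would have a pole on the imaginary axis.

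Put $f(x)=\hat v(ix)$, so that $|f|\le1$. A nonzero bounded holomorphic function on a half plane has a convergent logarithmic integral \cite{Ko}, so
\begin{equation}\label{log}
\int_\R\frac{-\log|f(x)|}{1+x^2}\,dx<\infty.
\end{equation}
On the other hand, closely spaced zeros force $f$ to be small.

\begin{lemma}\label{L2}
There is a $c_0>0$, depending only on $\varepsilon$, with the following property. If an interval $I$ of length at most $c_0\,\omega(\tau)/\tau$ contains $n$ distinct zeros of $f$, and $n\le\omega(\tau)$, then $|f|\le e^{-n}$ on $I$.
\end{lemma}

\begin{proof}
Let $n\ge1$. Decreasing $\tau$ preserves the bound on $|I|$, so we may assume $\omega(\tau)=n$. For $t\ge\tau$ we have $\omega(t)\ge n(t/\tau)^\varepsilon$. Hence $t^ne^{-\omega(t)}\le(C_\varepsilon\tau)^n$ for all $t$, and $|f^{(n)}|\le(C_\varepsilon\tau)^n$. The remainder formula for interpolation at the $n$ zeros gives
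\[
|f|\le\frac{(C_\varepsilon\tau|I|)^n}{n!}\le(eC_\varepsilon c_0)^n\quad\text{on }I.
\]
Take $c_0=1/(e^2C_\varepsilon)$.
\end{proof}

Fix $0<c'<c''$ and numbers $\tau_j\ge1$. Cover the window $[c'2^j,c''2^j]$, starting at its left end, by consecutive half open intervals $I$ of length $y_j=c_0\,\omega(\tau_j)/\tau_j$. Put $n_I=\#(\Lambda\cap I)$ and $M_j=\lfloor\omega(\tau_j)\rfloor$. The windows have bounded overlap and the $y_j$ are bounded, so Lemma \ref{L2} and (\ref{log}) give
\begin{equation}\label{key}
\sum_j4^{-j}y_j\sum_I\min(n_I,M_j)<\infty.
\end{equation}

\medskip\noindent\emph{Consequences of Weyl's law.}
Take the windows $[2^j,2^{j+1}]$. If $\omega(\tau_j)\ge C2^{jd}$ for large $j$, with $C$ large enough, then the minimum in (\ref{key}) is $n_I$. Thus
\begin{equation}\label{weyl}
\sum_j2^{j(d-2)}\,\frac{\omega(\tau_j)}{\tau_j}<\infty.
\end{equation}
For $d=2$ we may take $\tau_j=2^{3j/\varepsilon}$, by (\ref{rate}). Then
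\[
\int_1^\infty\frac{\omega(t)}{t^2}\,dt\le\frac{3\log2}\varepsilon\sum_{j\ge0}\frac{\omega(\tau_j)}{\tau_j}<\infty.
\]
This proves the negative statements of Theorem \ref{T1}. For any $d$ and $\omega=t^\gamma/2$ we may take $\tau_j=C2^{jd/\gamma}$. Then (\ref{weyl}) forces
\begin{equation}\label{upper}
\gamma<\frac d{2d-2}.
\end{equation}

\medskip\noindent\emph{Crowded intervals.}
Suppose one of (P1)--(P3) holds for $t^{\gamma_1}$, and let $0<\gamma<\gamma_1$. We show that $\Sigma(\gamma)<\infty$. For a crowded interval of length $y$, put $n=\lceil y^{-\beta}\rceil$ and define $\tau$ by $\omega(\tau)=\tau^{\gamma_1}/2=n$. Then
\[
\omega(\tau)/\tau\ge c\,y^{\beta(1/\gamma_1-1)},\qquad \beta(1/\gamma_1-1)<1.
\]
So Lemma \ref{L2} gives $-\log|f|\ge|I|^{-\beta}$ on every crowded interval that is short enough and far enough from the origin. Define
\begin{equation}\label{kappa}
\kappa=\sum_{I\ \rm crowded}|I|^{-\beta}\,1_I.
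\end{equation}
Only finitely many crowded intervals meet a bounded set, so $\kappa$ is locally bounded. At each point the sum is geometric, so $\kappa(x)\le C(1-\log|f(x)|)$ for large $x$. Since $\Sigma(\gamma)$ is comparable to $\int\kappa(x)(1+x^2)^{-1}dx$, it is finite by (\ref{log}). This proves the negative part of Theorem \ref{T2}(b).

\medskip\noindent\emph{Boxes.}
We bound the number of close pairs of frequencies by averaging over the shape, a device used in \cite{Sa}. Under either activation the frequencies of a box with sides $\ell_i$ include
\[
\lambda_k=\Big(\sum_{i=1}^dh_ik_i^2\Big)^{1/2},\qquad h_i=\pi^2/\ell_i^2,\qquad k_i=1,2,\dots.
\]
They are distinct for almost every $h$. Restrict $h$ to a compact cube $Q\subset(0,\infty)^d$. Put $L=2^j$ and $\tau_j=L^{d-1}$, and keep only the $L^d$ indices with $L\le k_i<2L$ for all $i$. Their frequencies lie in a window $[c'L,c''L]$ that does not depend on $h$. Let $n_I$ now count only these frequencies. Then (\ref{key}) is still necessary for each of (P1)--(P3), and its terms do not depend on the actuators.

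If $k\ne k'$ and $|\lambda_k-\lambda_{k'}|\le y_j$, then $|\sum h_i(k_i^2-k_i'^2)|\le CLy_j$. One coefficient of this linear form in $h$ has modulus at least $L|k-k'|_\infty$. So these $h$ form a set of measure at most $Cy_j/|k-k'|_\infty$. Summing over the pairs gives, for large $j$,
\[
\int_Q\sum_In_I^2\,dh\le C\left(L^d+y_jL^{2d-1}\right)\le CM_jL^d.
\]
Suppose the series (\ref{key}) converges on a subset of $Q$ of positive measure. Then it is bounded on a subset $Q'$ of positive measure. For $0<\rho\le1$ we have $\min(n,M)\ge\rho n-\rho^2n^2/M$. With $\rho$ small and fixed this gives
\[
\int_{Q'}\sum_I\min(n_I,M_j)\,dh\ge\left(\rho|Q'|-C\rho^2\right)L^d\ge cL^d.
\]
Integrating (\ref{key}) over $Q'$ now gives $\sum_j2^{j(d-2)}y_j<\infty$, which is (\ref{sum}). This proves the first statement of Theorem \ref{T2}(c).

\section{Open Loop Damping via Pole Shifting}

We now construct controls that damp one frequency and leave no residual vibration in the others. Take a family of pairs $(a_k,\delta_k)$, with repetitions allowed, such that
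\begin{equation}\label{fam}
0\le a_k\to\infty,\qquad0<\delta_k\le1,\qquad\sum_k\frac{\delta_k}{1+a_k^2}<\infty.
\end{equation}
Define
\[
S(s)=\prod_k\frac{s^2+a_k^2}{(s+\delta_k)^2+a_k^2}.
\]
On a bounded set the factors are $1+O(\delta_k/a_k^2)$ for large $k$. So $S$ is meromorphic and real on the real axis, with zeros $\pm ia_k$ and poles $-\delta_k\pm ia_k$. Also $|S|\le1$ for $\mathrm{Re}\,s\ge0$.

\begin{lemma}\label{L3}
Let $x\ge0$ and $r>0$, and suppose $\max(\delta_k,|x-a_k|)\ge8r$ for all $k$. Then $S$ is holomorphic on the disc $|s-ix|\le r$, and there
\begin{equation}\label{prod}
\log|S(s)|\le-\frac17\,\#\{k:\delta_k\ge\max(8r,|x-a_k|)\}
+4r\sum_{\delta_k<8r}\frac{\delta_k}{(x-a_k)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The poles are at distance at least $8r$ from $ix$. For $s=\sigma+iy$ in the disc and real $a$,
\[
\left|\frac{s-ia}{s-ia+\delta}\right|^2=1-\frac{\delta(\delta+2\sigma)}{(\sigma+\delta)^2+(y-a)^2}.
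\]
If $\delta\ge8r$ this is at most $1$. If also $|x-a|\le\delta$, it is at most $1-8/27<e^{-2/7}$. If $\delta<8r\le|x-a|$, it is at most $1+4r\delta/(x-a)^2$. Apply these bounds with $a=\pm a_k$, and use $|x+a_k|\ge|x-a_k|$.
\end{proof}

Call the family \emph{adapted} to a rate $\omega$ with $\omega(t)=o(t)$ if every $\lambda\in\Lambda$ occurs among the $a_k$ and the following holds. For every large $x$ there is a $\tau$ with $\omega(\tau)/\tau\le1/2$ such that
\begin{equation}\label{adapt}
S\text{ is holomorphic and }|S|\le Ce^{-\omega(\tau)}\text{ on }|s-ix|\le\omega(\tau)/\tau,
\end{equation}
where $C$ does not depend on $x$.

\begin{lemma}\label{L4}
Assume the rank condition. If some family is adapted to $\omega$, then every modal state has a continuous control and a continuous trajectory with $|u(t)|+\|z(t)\|=O(e^{-\varepsilon\omega(t)/3})$.
\end{lemma}

\begin{proof}
By linearity we may assume that the initial state has a single frequency $\lambda$. Delete from $S$ the finitely many factors with $a_k=\lambda$. Then $S(i\lambda)\ne0$, and (\ref{adapt}) persists for large $x$ with another constant. It holds for bounded $x$ with a fixed large $\tau$, and for negative $x$ by symmetry.

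Define $v$ by $\hat v(s)=S(s)(1+s)^{-4}$. By the Paley--Wiener theorem and Fourier inversion, $v$ is a real $C^2$ function on $\R$ that vanishes for $t\le0$. Let $l\le2$. Integrate by parts $p$ times in the inversion formula for $v^{(l)}$, and apply Cauchy's estimate on the discs (\ref{adapt}). On these discs $|s^l(1+s)^{-4}|\le C(1+x^2)^{-1}$, so
\[
|v^{(l)}(t)|\le C\sup_{\tau>0}\left(\frac{p\,\tau}{t\,\omega(\tau)}\right)^pe^{-\omega(\tau)},
\]
with $C$ independent of $p$. Take $p=\lfloor\varepsilon\omega(t)/e\rfloor$. If $\tau\le t$, the bracket is at most $p/\omega(t)\le1/e$. If $\tau>t$, it is at most $\tau/(et)$, while
\[
\omega(\tau)\ge\omega(t)(\tau/t)^\varepsilon\ge p\log(\tau/t).
\]
So the supremum is at most $e^{-p}$, and $|v^{(l)}(t)|\le Ce^{-\varepsilon\omega(t)/e}$.

Put $u=\xi_0v+\xi_1\dot v$ with $\xi_0,\xi_1\in\R^m$. We require that for every $n$
\begin{equation}\label{mom}
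b_n\cdot(\xi_0+s\xi_1)\,\hat v(s)+sw_n(0)+\dot w_n(0)
\end{equation}
vanish at the roots of $s^2+\lambda_n^2$, counted with multiplicity. For $\lambda_n\ne\lambda$ this holds because $S$ vanishes there. For $\lambda_n=\lambda$ it prescribes the real linear polynomial $b_n\cdot(\xi_0+s\xi_1)$, and the rank condition lets us solve for $\xi_0$ and $\xi_1$.

These conditions say that the solution of (\ref{modal}) is
\[
w_n(t)=\int_t^\infty\frac{\sin\lambda_n(\sigma-t)}{\lambda_n}\,b_n\cdot u(\sigma)\,d\sigma
=-\int_t^\infty\frac{1-\cos\lambda_n(\sigma-t)}{\lambda_n^2}\,b_n\cdot\dot u(\sigma)\,d\sigma,
\]
with the limiting kernels when $\lambda_n=0$. Hence
\[
\mu_n^2|w_n(t)|+\mu_n|\dot w_n(t)|\le C|b_n|\int_t^\infty(1+\sigma)^2|\dot u(\sigma)|\,d\sigma
\le C|b_n|e^{-\varepsilon\omega(t)/3}.
\]
By (\ref{H}) this gives the bound on $\|z(t)\|$ and the continuity of $z$.
\end{proof}

\begin{proposition}\label{P1}
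Let $d\ge2$ and assume the rank condition. Suppose that the rate $\omega$ satisfies (\ref{int}), or that $\omega(t)=t^{\gamma_0}$ with $0<\gamma_0<\gamma<1$ and $\Sigma(\gamma)<\infty$. Then every modal state has a continuous control and a continuous trajectory with $|u(t)|+\|z(t)\|=O(e^{-3\omega(t)})$.
\end{proposition}

\begin{proof}[Proof under (\ref{int})]
The rate $9\omega/\varepsilon$ also satisfies (\ref{int}), with the same $\varepsilon$. By Lemma \ref{L4} it is therefore enough to find a family adapted to any given rate that satisfies (\ref{int}).

Let the $a_k$ be the points of $\Lambda$ together with the auxiliary points $\frac12j^{1/d}$, $j=1,2,\dots$. Put $\delta_k=\delta(a_k)$, where
\[
\delta(a)=\min\left(1,\ 8\,\omega(a^{d-1})/a^{d-1}\right),\qquad\delta(0)=1.
\]
This function is nonincreasing. There are $O(2^{jd})$ points in $[2^j,2^{j+1}]$, so (\ref{sum}) gives (\ref{fam}).

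For large $x$ take $\tau=(2x)^{d-1}$ and $r=\omega(\tau)/\tau$, so that $8r\le1$. If $a_k\le2x$ then $\delta_k\ge8r$. If $a_k>2x$ then $|x-a_k|\ge a_k/2\ge8r$. So Lemma \ref{L3} applies, and the last term of (\ref{prod}) is bounded by (\ref{fam}). The interval $[x,x+8r]$ contains at least $16d\,\omega(\tau)-1$ auxiliary points, and all of them are counted in the first term. This gives (\ref{adapt}).
\end{proof}

\begin{proof}[Proof when $\Sigma(\gamma)<\infty$]
By Lemma \ref{L4} it is enough to find a family adapted to $t^{\gamma'}$ for a fixed $\gamma'\in(\gamma_0,\gamma)$. Choose $0<\alpha<\beta$ so close to $\beta$ that
\begin{equation}\label{alpha}
\frac\alpha{1+\beta-\alpha}>\frac{\gamma'}{1-\gamma'}.
\end{equation}
The small loss in the exponent plays the same role here as in the theorem of Coifman and Rochberg on powers of maximal functions \cite{CR}.

Let $\kappa$ be given by (\ref{kappa}), and put
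\[
p_y(x)=\frac y{\pi(x^2+y^2)},\qquad P_y=p_y*\kappa.
\]
Since $\kappa$ is locally bounded and $\Sigma(\gamma)<\infty$, the functions $P_y$ are bounded on bounded sets, uniformly for $0<y\le1$. We have $p_y*p_{y'}=p_{y+y'}$. Also $p_y(x)$ changes by at most a fixed factor if $x$ moves by at most $y$, or if $y$ is at most doubled.

Call a dyadic interval $I$ \emph{heavy} if $P_{|I|}\ge|I|^{-\beta}/16$ at some point of $I$. Then $P_{|I|}\ge c|I|^{-\beta}$ on all of $I$, and only finitely many heavy intervals meet a bounded set. Our family has two parts.
\begin{itemize}
\item[(i)] For each $\lambda\in\Lambda$ take the pair $(\lambda,|I|)$, where $I$ is the shortest crowded interval containing $\lambda$. It exists because the dyadic interval of length $1$ containing $\lambda$ is crowded.
\item[(ii)] For each heavy $I$ take $\lceil|I|^{-\alpha}\rceil$ copies of $(x_I,|I|)$.
\end{itemize}
We claim that
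\begin{equation}\label{mass}
\sum_{\delta_k\le y}\delta_k\,p_y(x-a_k)\le CP_y(x),\qquad0<y\le1.
\end{equation}
A frequency assigned to $I$ in (i) lies in a half of $I$ that is not crowded. So there are at most $2^{1+\beta}|I|^{-\beta}$ such frequencies, and part (i) satisfies (\ref{mass}) by the definition of $\kappa$. In part (ii), a heavy interval $I$ of length $y'\le y$ contributes at most
\[
C(y')^{\beta-\alpha}\int_IP_{y'}(a)\,p_y(x-a)\,da.
\]
All the heavy intervals of this length therefore contribute at most
\[
C(y')^{\beta-\alpha}P_{y+y'}(x)\le C(y')^{\beta-\alpha}P_y(x).
\]
Summing over the dyadic lengths $y'$ proves (\ref{mass}). The case $x=0$, $y=1$ gives (\ref{fam}).

Now fix $x\ge0$. Let $y$ be the largest of $1,\frac12,\frac14,\dots$ such that $P_y(x)<y^{-\beta}/16$. A crowded interval of length $y$ meeting $[x-y,x+y]$ would give $P_y(x)\ge y^{-\beta}/(5\pi)$, so there is none. There is no shorter one either, because the dyadic ancestors of a crowded interval are crowded. Hence $\kappa\le Cy^{-\beta}$ on $[x-y,x+y]$.

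Let $|x'-x|\le y/2$ and $y'\le y$. For $|a-x|>y$ we have $p_{y'}(x'-a)\le8p_y(x-a)$. Together with the bound on $\kappa$ this gives $P_{y'}(x')\le Cy^{-\beta}$. So a heavy interval whose midpoint is within $y/2$ of $x$ has length at least $cy$. For both parts of the family we conclude that
\[
\max(\delta_k,|x-a_k|)\ge c_1y\quad\text{for all }k,
\]
where $0<c_1\le1/2$ does not depend on $x$.

Apply Lemma \ref{L3} with $r=c_2y^{1+\beta-\alpha}$, where $0<c_2\le c_1/8$. If $\delta_k<8r$ then $|x-a_k|\ge c_1y$, so $(x-a_k)^{-2}\le Cy^{-1}p_y(x-a_k)$. By (\ref{mass}) the last term of (\ref{prod}) is at most
\[
Cry^{-1-\beta}=Cc_2y^{-\alpha},
\]
with $C$ independent of $c_2$. If $y<1$, the dyadic interval of length $2y$ containing $x$ is heavy. It contributes at least $(2y)^{-\alpha}$ to the count in (\ref{prod}). For small $c_2$ we obtain
\[
|S(s)|\le C\exp(-cy^{-\alpha})\le C\exp\left(-c\,r^{-\alpha/(1+\beta-\alpha)}\right),\qquad|s-ix|\le r.
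\]
With a suitable $C$ this also holds when $y=1$. Define $\tau$ by $\tau^{\gamma'-1}=r$. Then $\tau^{\gamma'}=r^{-\gamma'/(1-\gamma')}$, and (\ref{alpha}) gives (\ref{adapt}).
\end{proof}

Can infinitely many initially excited modes be damped at these rates? We show that they can in a simple example. Take Dirichlet activation of the rectangle $(0,\pi)\times(0,2^{-1/4}\pi)$ by one actuator, with $g=x_1$ on the side $x_2=0$ and $g=0$ on the other sides. Then
\[
\lambda_k^2=k_1^2+\sqrt2\,k_2^2,\qquad|b_k|=c\,k_2/k_1.
\]
Since $|p+\sqrt2q|\,|p-\sqrt2q|\ge1$ for integers $(p,q)\ne(0,0)$, the frequencies below $L$ are simple and at least $cL^{-3}$ apart. In particular the rank condition holds.

\begin{proposition}
In this example let $\omega$ be a rate with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. Every initial state whose coordinates are $O(e^{-c\lambda_k})$ for some $c>0$ has a control with $|u(t)|+\|z(t)\|=O(e^{-3\omega(t)})$. In particular its optimal cost (\ref{crit}) is finite.
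\end{proposition}

\begin{proof}
Use the family constructed under (\ref{int}), for the rate $9\omega/\varepsilon$. To damp a large frequency $\lambda$, delete the factors with $|a_k-\lambda|<\lambda^{-4}$. This removes $\lambda$ and at most one auxiliary point, and it increases the right side of (\ref{prod}) by at most $2/7$. For bounded $x$ we use (\ref{prod}) with a fixed small $r$. So the bounds on $v$ in Lemma \ref{L4} are uniform in $\lambda$. By (\ref{mom}), the constant in that lemma for a unit state of frequency $\lambda$ is at most $C\lambda^C/|S(i\lambda)|$. Moreover
\[
-\log|S(i\lambda)|\le\sum_k\log\left(1+\frac{\delta_k^2}{(\lambda-a_k)^2}\right),
\]
where the sum is over the remaining factors.

The terms with $|a_k-\lambda|\ge\lambda/2$ have a bounded sum by (\ref{fam}). For the others $\delta_k\le\delta:=\delta(\lambda/2)$, which tends to zero as $\lambda\to\infty$. The number of lattice points in an ellipse dilated by $\lambda$ differs from its area by $O(\lambda^{2/3})$ \cite{Hu}. So $O(\rho\lambda+\lambda^{2/3})$ of these $a_k$ lie within distance $\rho$ of $\lambda$. Their contribution is at most
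\[
C\int_{\lambda^{-4}}^\infty\frac{(\rho\lambda+\lambda^{2/3})\,\delta^2}{\rho(\rho^2+\delta^2)}\,d\rho
\le C\left(\lambda\delta+\lambda^{2/3}\log\lambda\right)=o(\lambda).
\]
The constants are therefore $e^{o(\lambda)}$, and the controls and trajectories of the separate frequencies can be summed.
\end{proof}

\section{Decoupling the Spatial Frequencies via Time Varying Feedback}

We next turn these open loop controls into a feedback. At each instant we start to remove a small fraction of what remains of each mode. If the fraction is small enough, the transient spillover stays small compared with the remaining amplitude. That amplitude can then be recovered from the state.

Let $X_\lambda$ be the finite dimensional space of states of frequency $\lambda$, and let $\Pi_\lambda$ be the orthogonal projection on it. Let $e^{t\A}$ be the free wave group. Its norm is $O(1+|t|)$, and it is bounded uniformly in $t$ on the states with no component of frequency zero.

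\begin{proposition}\label{P2}
Let $\omega$ be a rate with $\omega(t)=o(t)$ for which the conclusion of Proposition \ref{P1} holds, and let $0<\eta\le1$. There are numbers $T_\lambda>0$ and continuous families of linear maps $K(t):X\to\R^m$ and $E(t):X\to X$, with $\|K(t)\|\le\eta$ and $\|E(t)\|\le\eta/2$, such that the unique continuous trajectory of $u=K(t)z$ from $z^0\in X$ is
\begin{equation}\label{dec}
z(t)=(I+E(t))\,\zeta(t),\qquad
\zeta(t)=\sum_{\lambda\in\Lambda}\psi_\lambda(t)\,e^{t\A}\Pi_\lambda z^0,
\end{equation}
where $\psi_\lambda(t)=\exp\big(2\omega(T_\lambda)-2\omega(T_\lambda+t)\big)$.
\end{proposition}

\begin{proof}
Choosing controls for a basis of $X_\lambda$ gives linear maps $U_\lambda(t):X_\lambda\to\R^m$ and $Z_\lambda(t):X_\lambda\to X$. They send an initial state to its control and its trajectory, and their norms are at most $C_\lambda e^{-3\omega(t)}$. Define
\[
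E(t)=\sum_\lambda\int_0^t\frac{-\dot\psi_\lambda(t-\sigma)}{\psi_\lambda(t)}\,
Z_\lambda(\sigma)\,e^{-\sigma\A}\Pi_\lambda\,d\sigma,
\]
and define $G(t)$ in the same way with $U_\lambda$ in place of $Z_\lambda$. By subadditivity and the bound on $\dot\omega$,
\[
\frac{|\dot\psi_\lambda(t-\sigma)|}{\psi_\lambda(t)}\le\frac{2\omega(T_\lambda)}{T_\lambda}\,e^{2\omega(\sigma)}.
\]
So the terms of index $\lambda$ in $E$ and $G$ have norm at most $C'_\lambda\,\omega(T_\lambda)/T_\lambda$, with $C'_\lambda$ independent of $t$ and $T_\lambda$. Choose the $T_\lambda$ so large that
\begin{equation}\label{small}
\sum_\lambda(1+\lambda)\,C'_\lambda\,\omega(T_\lambda)/T_\lambda\le\eta/2.
\end{equation}
Then $E$ and $G$ are continuous and have norm at most $\eta/2$. Put $K=G(I+E)^{-1}$, so that $\|K\|\le\eta$.

Define $z$ by (\ref{dec}) and put $u=G\zeta=Kz$. For $z^0\in X_\lambda$ these formulas read
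\begin{align*}
z(t)&=\psi_\lambda(t)e^{t\A}z^0-\int_0^t\dot\psi_\lambda(\sigma)\,Z_\lambda(t-\sigma)e^{\sigma\A}z^0\,d\sigma,\\
u(t)&=-\int_0^t\dot\psi_\lambda(\sigma)\,U_\lambda(t-\sigma)e^{\sigma\A}z^0\,d\sigma.
\end{align*}
When we differentiate a coordinate of $z$, the two terms containing $\dot\psi_\lambda(t)$ cancel because $Z_\lambda(0)=I$. So $(z,u)$ satisfies (\ref{modal}) with initial state $z^0$. By linearity and continuity this holds for every $z^0\in X$.

For uniqueness, let $Y$ be defined like $X$ with $\theta-1$ in place of $\theta$. By (\ref{H}) the input map $u\mapsto(0,\sum_n(b_n\cdot u)\phi_n)$ is bounded into $Y$. By (\ref{small}) the maps $E(t):Y\to X$ and $G(t):Y\to\R^m$ are uniformly bounded. Hence so is $K=G-G(I+E)^{-1}E$ on $Y$. Duhamel's formula and Gronwall's inequality in $Y$ give uniqueness.
\end{proof}

In the coordinate $\zeta$ each spatial frequency evolves separately, with damping coefficient $2\dot\omega(T_\lambda+t)$. By dominated convergence every trajectory (\ref{dec}) tends to zero. From a modal state
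\[
|u(t)|+\|z(t)\|=O\big((1+t)e^{-2\omega(t)}\big).
\]
So (P1), (P2) and (P3) hold under the hypotheses of Proposition \ref{P1}.

This completes the proof of Theorem \ref{T1}, of Theorem \ref{T2}(a), and of the threshold in Theorem \ref{T2}(b). Part (a) and the argument on crowded intervals in Section 3 give $\Sigma(\gamma)<\infty$ for $\gamma<1/(d-1)$, so $\gamma^*\ge1/(d-1)$. The upper bound on $\gamma^*$ follows from (\ref{upper}). The last statement of Theorem \ref{T2}(c) follows by taking $\omega(t)=t^{1/(d-1)}$.

It remains to show that a constant gain cannot do the same.

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that from each state $(0,\phi_j)$ there is a closed loop trajectory that decays faster than every power of $t$. Its control $u_j$ decays equally fast, so each derivative of $\hat u_j$ is bounded on $\mathrm{Re}\,s\ge0$. We have
\[
(s^2+\lambda_n^2)\hat w_n=b_n\cdot\hat u_j+\delta_{nj}.
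\]
The argument of Lemma \ref{L1} applies with $u_j$ in place of $v_j$. It gives the rank condition and a matrix $V=[\hat u_{j_1}\cdots\hat u_{j_q}]$ of generic rank $q$, all of whose $q\times q$ minors vanish at $i\lambda$ for every large $\lambda\in\Lambda$.

Write $Kz=\sum_n(k_nw_n+k_n'\dot w_n)$ with $k_n,k_n'\in\R^m$. By (\ref{H}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{gain}
\sum_n\left(|k_n|+\mu_n|k_n'|\right)|b_n|\,\mu_n^{-2}<\infty.
\end{equation}
Transforming $u=Kz$ gives
\[
(I-H(s))\,\hat u_j(s)=\frac{k_j+sk_j'}{s^2+\lambda_j^2},\qquad
H(s)=\sum_n\frac{(k_n+sk_n')\,b_n^{T}}{s^2+\lambda_n^2}.
\]
So $(I-H)V$ is a rational matrix. By (\ref{gain}) and dominated convergence, $H(s)\to0$ as $s\to+\infty$. Hence this matrix has a $q\times q$ minor $R(s)$ that is a nonzero rational function.

Fix an integer $p$. For large $L$, the set $\Lambda\cap[L,2L]$ has at least $cL^2$ points. So some interval $J\subset[L,3L]$ of length $L^{-1/2}$ contains $p$ of them. By the interpolation remainder formula, all $q\times q$ minors of $V(ix)$ are $O(L^{-p/2})$ on $J$. By (\ref{H}) some $x\in J$ is at distance at least $L^{-d-1}$ from $\Lambda$. At this point (\ref{gain}) gives $\|H(ix)\|\le CL^{d+2}$. The Cauchy--Binet formula now gives
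\[
|R(ix)|\le C_p\,L^{q(d+2)-p/2}.
\]
For $p$ large enough this is impossible, because a nonzero rational function is bounded below at infinity by a fixed power.
\end{proof}

\section{Conclusion}

We have determined how fast finitely many actuators that satisfy the rank condition can damp finite combinations of modes of the wave equation. For a membrane the answer is one integral condition on the rate. It is the same for open loop control, for the time weighted LQR and for time varying feedback of small gain. It is also the same for Dirichlet and Neumann activation, so the advantage of Dirichlet control suspected in \cite{Kr} does not appear in these rates. The feedback that we construct has finite cost from modal states, but we do not claim that it minimizes (\ref{crit}).

For $d\ge3$ the critical exponent is $\gamma^*$, and Weyl's law alone does not determine it. For example, consider the modal system (\ref{modal}) with $k^2$ distinct frequencies in $[k,k+e^{-k})$ for each $k\ge1$, so that $d=3$. For large $k$ the crowded intervals at $k$ are the dyadic intervals $[k,k+y)$ with $y^{-\beta}\le k^2$. This gives $\gamma^*=2/3$, compared with $1/2$ for almost every box. We do not know whether a Euclidean domain satisfying the rank condition can have $\gamma^*>1/(d-1)$.

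\begin{thebibliography}{99}
\bibitem{AM} B. D. O. Anderson and J. B. Moore, Linear system optimisation with prescribed degree of stability, Proc. IEE 116 (1969).
\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.
\bibitem{Ba} M. J. Balas, Feedback control of flexible systems, IEEE Trans. Automat. Control 23 (1978).
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).
\bibitem{Ca} L. Carleson, Sets of uniqueness for functions regular in the unit circle, Acta Math. 87 (1952).
\bibitem{CP} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, Non-uniform stability of damped contraction semigroups, arXiv:1911.04804.
\bibitem{CR} R. R. Coifman and R. Rochberg, Another characterization of BMO, Proc. Amer. Math. Soc. 79 (1980).
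\bibitem{Gi} J. S. Gibson, A note on stabilization of infinite dimensional linear oscillators by compact linear feedback, SIAM J. Control Optim. 18 (1980).
\bibitem{HZ} Z.-J. Han and E. Zuazua, Slow decay and turnpike for infinite-horizon hyperbolic LQ problems, arXiv:2108.10240.
\bibitem{Hr} S. V. Hru\v s\v cev, Sets of uniqueness for the Gevrey classes, Ark. Mat. 15 (1977).
\bibitem{Hu} M. N. Huxley, \emph{Area, Lattice Points, and Exponential Sums}, Oxford University Press, 1996.
\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{Kr} A. J. Krener, Boundary control of the wave equation via linear quadratic regulation, arXiv:2101.09610.
\bibitem{LT} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations}, Cambridge University Press, 2000.
\bibitem{RR} R. M. Reid and D. L. Russell, Boundary control and stability of linear water waves, SIAM J. Control Optim. 23 (1985).
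\bibitem{Ru} D. L. Russell, Decay rates for weakly damped systems in Hilbert space obtained with control-theoretic methods, J. Differential Equations 19 (1975).
\bibitem{Sa} P. Sarnak, Values at integers of binary quadratic forms, in \emph{Harmonic Analysis and Number Theory}, CMS Conf. Proc. 21, 1997.
\bibitem{SS} N. C. Singer and W. P. Seering, Preshaping command inputs to reduce system vibration, J. Dyn. Syst. Meas. Control 112 (1990).
\bibitem{STW} P. Su, M. Tucsnak and G. Weiss, Stabilizability properties of a linearized water waves system, arXiv:2003.10123.
\bibitem{Tr} R. Triggiani, Lack of exact controllability for wave and plate equations with finitely many boundary controls, Differential Integral Equations 4 (1991).
\bibitem{ZT} A. Zuyev and E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.
\end{thebibliography}

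\end{document}
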